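# Competing for Attention: An Exact Equilibrium with Symmetric Sellers and Stepwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker inspects one item at a time until some item reaches a fixed acceptance threshold or she has rejected them all. In every period, sellers compete for her next look. We find equilibria of this game in closed form for any number of sellers and any initial assessments, assuming that margins are equal and that assessments are public and follow a common birth–death chain. When looks are sold by second-price auction, the equilibrium reproduces the decision-maker's own fastest attention strategy. When looks are won by sunk advertising, the equilibrium yields the same profits, at most two sellers advertise at a time, and the expected time to decision is at most twice its minimum. With two sellers, these are the only Markov equilibrium profits, given truthful bidding in the auction. With more sellers, the auction equilibrium is the only truthful Markov equilibrium in which attention satisfies independence of irrelevant alternatives. With binary signals, equal priors and no discounting, as thresholds become extreme and then signals become weak, profits converge to those of a Tullock lottery among the good items.

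**keywords:** attention, sequential sampling, advertising, dynamic contests

**JEL codes:** C73, D44, D83, M37

## 1 Introduction

A seller who can attract a buyer's attention will try to do so, and so will his rivals. Gossner, Steiner, and Stewart (2021), henceforth GSS, explain why attention is worth having even when it changes neither preferences nor the available information. Their decision-maker learns about items one look at a time and buys the first that she comes to regard as good enough. Under conditions on her strategy, steering looks toward an item raises its demand, and the entire gain comes from the other items.

In that analysis, a single manipulation is imposed from outside. GSS observe that its purely combative nature may be a reason to regulate advertising. To evaluate that suggestion, one needs to know what happens when every seller manipulates. Who gets the attention? What does it cost? Is the buyer harmed?

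This paper answers these questions in a dynamic game in which every look is contested. We compare two institutions. In the *auction*, the next look is sold at the second-highest bid. In the *contest*, it goes to the seller who spends the most, and all spending is sunk.

Throughout, the buyer's thresholds are fixed and sellers observe her assessments. Sellers have equal margins and a common learning technology, under which a look moves an assessment by at most one step. Initial assessments and the number of sellers are arbitrary. The class includes the binary-signal model that GSS use to quantify manipulation.

The main result is an explicit formula for profits that supports an equilibrium of both games. It has three consequences.

First, in the auction equilibrium the most promising item always wins. This is how the buyer would allocate her attention if she were left alone and wished to decide quickly. Every remaining seller is willing to pay to distract her, yet she is never distracted.

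Second, in the contest equilibrium only the two most promising sellers spend, and the runner-up sometimes wins. Profits are the same as in the auction. The buyer is delayed, but her expected time to decision at most doubles, however many sellers there are.

Third, the cost of the struggle can be computed. Suppose that items are good or bad, signals are binary, priors are equal and there is no discounting. Let $K$ be the unknown number of good items. As the thresholds become extreme and then signals become weak, each seller's expected profit converges to what he would obtain if he were paid $1/K^2$ when his item is good and nothing otherwise. This is the payoff in Tullock's lottery contest among the good items, although our game has no lottery technology and nobody knows which items are good.

The difficulty is that a seller who loses a look generally cares who wins it. The winner's identity affects both his chance of a sale and the prices he will later pay, and those prices depend on everyone's continuation values. We construct values under which a look at one item has no effect on the expected profit of any other seller ranked at or below it. The externalities then run only up the ranking, and each period reduces to a dispute between the top two sellers.

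With two sellers, a quadratic identity shows that Markov equilibrium profits are unique, provided that bidding in the auction is truthful. With more sellers, we prove uniqueness for the truthful auction under the independence of irrelevant alternatives (IIA) condition of GSS. The assumption of stepwise learning cannot be dropped, as Section 5.3 shows.

**Related literature** The model of the decision-maker is that of GSS. Competition for a position in a consumer's search is studied by Athey and Ellison (2011), Chen and He (2011), Haan and Moraga-González (2011), and Candelas, Immorlica, and Lucier (2026). In these models, sellers compete once, before search begins, and a single inspection resolves the consumer's uncertainty about an item. Several of them find that competition puts better sellers first. Here the ranking changes as the buyer learns, and each bid must account for the competition that the resulting signal may provoke.

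Our games are races in the tradition of Harris and Vickers (1987). Konrad and Kovenock (2005, 2009) solve two-player tugs-of-war and races whose battles are all-pay auctions, and Doğan et al. (2018) study a race with many players. In those games, winning a battle is a step toward victory. Here it buys a signal that may set the winner back. We know of no earlier closed-form equilibrium for such a race with arbitrarily many players. Within each period, we use the standard all-pay equilibrium of Hillman and Riley (1989) and Baye, Kovenock, and de Vries (1996).

Bergemann and Välimäki (1996, 2006) obtain efficient experimentation from dynamic price competition, and our truthfulness requirement is modeled on their cautious equilibrium. Their buyer weighs current transfers against her future surplus. Our auction simply selects the highest current bid, and the buyer's cost of delay appears in no bidder's payoff, so their argument does not apply.

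Two further ideas are borrowed. The fees in Section 3.1 adapt the fair charges of Weber (1992). The comparison of decision times combines the coupling that GSS use for their two-item fastest-strategy result with the abelian argument of Diaconis and Fulton (1991). For the minimization of expected time with general chains, see Dumitriu, Tetali, and Winkler (2003).

## 2 Simplified setting

A small example displays the main forces. A decision-maker (DM) considers two items, each of which is at level $0$, $1$, $2$ or $3$. A look moves an item up or down one level with equal probabilities. Level $3$ means a sale, worth $1$ to the seller, and level $0$ means rejection. There is no discounting. A seller whose rival has been rejected receives attention for free, and so earns $z/3$ from level $z$.

Call a seller's *stake* the difference between his continuation values when he wins and when he loses the next look. Suppose each look is sold by second-price auction and sellers bid their stakes. The following values solve the resulting equations.

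| Levels | Profits | Stakes |
|---|---|---|
| $(1,1)$ | $(2/9,\ 2/9)$ | $(1/15,\ 1/15)$ |
| $(2,1)$ | $(26/45,\ 1/9)$ | $(2/15,\ 1/30)$ |
| $(2,2)$ | $(13/45,\ 13/45)$ | $(4/15,\ 4/15)$ |

At $(2,1)$, for instance, seller 2 obtains $\frac12\cdot\frac{13}{45}$ if he wins and $\frac12\cdot\frac29$ if he loses. His stake is the difference, $1/30$. Seller 1 wins at this price and earns $\frac12+\frac12\cdot\frac29-\frac1{30}=\frac{26}{45}$.

Why does the leader bid more? The probability that some item is sold does not depend on the order of looks. If sellers cared only about demand, their stakes would therefore be equal. What separates them is future spending. A look at the laggard may produce the expensive tie $(2,2)$, while a look at the leader produces either a sale or the cheap tie $(1,1)$.

If bids are sunk, the same stakes lead to randomization. Profits are unchanged, but at $(2,1)$ the laggard captures the look with probability $1/8$.

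## 3 Competition for attention

There are $I\ge2$ sellers, each with one item. The DM's assessment of an item is a *level* in $\{0,\dots,M\}$, where $M\ge2$. A look at an item at level $z\in\{1,\dots,M-1\}$ moves it to $z+1$ with probability $a_z>0$ and to $z-1$ with probability $d_z>0$, and otherwise leaves it at $z$. These transitions are independent of the past, and the other items do not move.

The DM buys the first item to reach level $M$. An item at level $0$ is rejected and never inspected again. If all items are rejected, she takes an outside option.

A *state* is a profile $x\in\{0,\dots,M-1\}^I$. Seller $j$ is *active* if $x^j>0$. A *leader* is an active seller at the highest level. Given a leader, a *runner-up* is an active seller at the highest level among the others. Let $\alpha^*$ be the attention strategy that looks at a uniformly chosen leader.

In the *binary-signal model*, items are independently good or bad, and each look yields a signal that is correct with probability $\lambda\in(1/2,1)$. Level $z$ corresponds to a posterior $p_z$ whose odds rise by the factor $\lambda/(1-\lambda)$ per level. Priors and thresholds lie on this grid, and $a_z=1-d_z=\lambda p_z+(1-\lambda)(1-p_z)$.

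Sellers observe the state and have no private information. A sale pays $1$ at the start of the following period, and the common discount factor is $\delta\in(0,1]$.

In each period, the active sellers simultaneously submit nonnegative bids and the highest bidder gets the look. Among tied bidders, the DM looks at one with the highest level, chosen uniformly. In the **auction**, the winner pays the highest rival bid, or zero if he has no active rival. In the **contest**, every seller pays his own bid.

A *Markov equilibrium* is a subgame perfect equilibrium in which the distributions of bids depend only on the state. Whatever the sellers do, the number of looks is bounded by a sum of $I$ absorption times with exponential tails. It therefore suffices to check deviations in a single period.

Given pure bids by his rivals, a seller's *stake* is his continuation value if he gets the look, minus his expected continuation value if it is allocated among the rivals according to their bids. A Markov equilibrium of the auction is *truthful* if each active seller bids his stake whenever he has an active rival.

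For a function $f$ of one level, and for $0<z<M$, let

$$Gf(z)=\delta\big[a_zf(z+1)+d_zf(z-1)+(1-a_z-d_z)f(z)\big]-f(z).$$

For a function of the state, $G^k$ denotes this operator applied to coordinate $k$. Thus, if $V^j$ is seller $j$'s value, $V^j+G^kV^j$ is his continuation value when item $k$ gets the look.

We repeatedly use the following *maximum principle*. Suppose $f(m)=f(M)=0$, and let $T$ be the time at which an item that is inspected in every period first reaches $m$ or $M$. Then

$$f(z)=-\mathbb E_z\sum_{t<T}\delta^t\,Gf(z_t)\qquad\text{for } m<z<M.$$

Hence, if $Gf$ has a constant weak or strict sign on this range, $f$ has the opposite sign there.

### 3.1 Construction of the values

Let $T_0$ be the time at which an item that is inspected in every period reaches $0$ or $M$. Define

$$w(z)=\mathbb E_z\big[\delta^{T_0};\,z_{T_0}=0\big],\qquad U_0(z)=\mathbb E_z\big[\delta^{T_0};\,z_{T_0}=M\big],\qquad\theta_0=0.$$

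Then $Gw=GU_0=0$. An item at level $z+1$ can be rejected only by first returning to $z$, which it may fail to do. Hence $w$ decreases strictly from $w(0)=1$ to $w(M)=0$.

The value of a seller with no rivals is $U_0$. We now define the values of a seller who must pay a fee proportional to $w(z)$ for each look.

**Lemma 1.** *For each $m\in\{1,\dots,M-1\}$, there are a unique number $\theta_m$ and a unique function $U_m$ such that $U_m(z)=0$ for $z\le m$, $U_m(M)=1$, and*

$$GU_m(z)=\theta_m\,w(z)\,\mathbf 1\{z\ge m\}\qquad\text{for }0<z<M.\tag{1}$$

*Moreover, $0=\theta_0<\theta_1<\dots<\theta_{M-1}$, and $U_m(z)>U_{m+1}(z)$ whenever $0\le m<z<M$.*

*Proof.* Set $f(z)=0$ for $z\le m$. The equations $Gf(z)=w(z)$ for $z=m,\dots,M-1$ read

$$\delta a_z\big[f(z+1)-f(z)\big]=w(z)+(1-\delta)f(z)+\delta d_z\big[f(z)-f(z-1)\big].$$

They determine $f$ recursively and make it strictly increasing from $m$ onward. By linearity, the unique solution is $U_m=f/f(M)$ and $\theta_m=1/f(M)$.

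For $0\le m\le M-2$, the difference $U_m-U_{m+1}$ vanishes at $m$ and $M$ and is positive at $m+1$. Strictly between $m$ and $M$, applying $G$ to it gives $(\theta_m-\theta_{m+1})w$. The maximum principle rules out $\theta_m\ge\theta_{m+1}$, and then shows that the difference is positive throughout this range. $\square$

The number $\theta_m$ is a break-even fee. A seller who starts at level $m$, and pays $\theta_mw(z)$ per look until his item is sold or falls below $m$, earns exactly zero.

The rivals enter through

$$s(z,m)=\min\Big\{1,\frac{w(z)}{w(m)}\Big\},\qquad S^j(m)=\prod_{k\ne j}s(x^k,m),\qquad m=0,\dots,M-1,$$

with $S^j(-1)=0$. At every state, $S^j$ is a distribution function. When $\delta=1$, it has a simple meaning. Call an item's *floor* the lowest level it would visit if it were inspected until accepted or rejected. Then $S^j$ is the distribution of the highest floor among $j$'s rivals.

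Define

$$V^j(x)=\sum_{m=0}^{M-1}\big[S^j(m)-S^j(m-1)\big]\,U_m(x^j).\tag{2}$$

This formula gives the correct terminal payoffs. It equals $1$ if item $j$ has reached $M$, and $0$ if item $j$ has been rejected or another item has reached $M$. It equals $U_0(x^j)$ if $j$ has no active rival.

When at least two sellers are active, take a leader $i$ and a runner-up $k$, and define

$$\pi(x)=w(x^i)\sum_{m=0}^{M-1}\big[S^i(m)-S^i(m-1)\big]\,\theta_m,\qquad h(x)=-G^kV^i(x).\tag{3}$$

By symmetry, neither number depends on which leader and runner-up are taken. The first will be the price of attention. The second is the harm that a look at the runner-up does to the leader.

### 3.2 Equilibrium

**Theorem 1** (Competition Theorem). *For any number of sellers and any $\delta\in(0,1]$, both games have a Markov equilibrium with profits (2) at every state. A seller with no active rival bids zero. At all other states, play is as follows.*

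1. *In the auction, a sole leader bids $\pi+h$, and every other active seller $j$ bids $G^jV^j\le\pi$. This equilibrium is truthful, attention follows $\alpha^*$, and the winner pays $\pi$.*

2. *In the contest, rank the sellers by level, breaking ties by label. The first bids uniformly on $[0,\pi]$. The second bids zero with probability $h/(\pi+h)$, and otherwise bids uniformly on $[0,\pi]$. All others bid zero. The second seller gets the look with probability $\pi/(2\pi+2h)\in(0,1/2]$, and the first gets it otherwise.*

The proof rests on the following description of how one look affects each seller. Write $g^j=G^jV^j$ for seller $j$'s gain from a free look.

**Lemma 2** (Rank Lemma). *Let $j$ and $k$ be distinct active sellers.*

1. *If $x^k\ge x^j$, then $G^kV^j=0$. If $x^k<x^j$, then $G^kV^j<0$.*
2. *If $x^j\ge x^k$, then $g^j\ge g^k>0$. If $j$ is a leader and $k$ is a runner-up, then $g^j=g^k=\pi$.*

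*Proof.* Since $U_m(x^j)=0$ for $m\ge x^j$, summation by parts in (2) gives

$$V^j(x)=\sum_{m<x^j}\big[U_m(x^j)-U_{m+1}(x^j)\big]\prod_{l\ne j}s(x^l,m).\tag{4}$$

By Lemma 1, as a function of $x^k$ this is a combination of the functions $s(\cdot,m)$, $m<x^j$, with strictly positive coefficients.

The function $s(\cdot,m)$ equals $1$ up to $m$ and is proportional to $w$ from $m$ onward. Hence $Gs(\cdot,m)$ is zero at $z>m$, strictly negative at $z=m$, and equal to $\delta-1\le0$ at $z<m$. If $x^k\ge x^j$, only the first case occurs in (4). If $x^k<x^j$, the term $m=x^k$ is strictly negative and no term is positive. This proves part 1.

For part 2, note that $S^j$ does not depend on $x^j$. Equations (1) and (2) give

$$g^j=w(x^j)\sum_{m\le x^j}\theta_m\big[S^j(m)-S^j(m-1)\big].\tag{5}$$

All terms are nonnegative. The term $m=1$ is positive because $j$ has an active rival.

Suppose $x^j\ge x^k$. For $0\le m\le x^k$,

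$$w(x^j)S^j(m)=\frac{w(x^j)\,w(x^k)}{w(m)}\prod_{l\ne j,k}s(x^l,m)=w(x^k)S^k(m).$$

The terms with $m\le x^k$ in (5) are therefore the same for the two sellers, and

$$g^j-g^k=w(x^j)\sum_{x^k<m\le x^j}\theta_m\big[S^j(m)-S^j(m-1)\big]\ge0.$$

If $j$ is a leader and $k$ is a runner-up, then $S^j(m)=1$ for all $m\ge x^k$. The difference then vanishes, and (5) equals $\pi$. $\square$

*Proof of Theorem 1.* Take (2) as the continuation values. We show that, at each state, the prescribed bids are mutual best responses and give each seller $j$ the payoff $V^j$. Since play terminates almost surely, this implies both that (2) is the induced profit and that the strategies form an equilibrium.

The claim is immediate for rejected sellers. For a lone active seller it follows from $GU_0=0$. Suppose at least two sellers are active. By the Rank Lemma, $\pi>0$ and $h\ge0$, with $h>0$ exactly when there is a sole leader.

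*The auction.* The prescribed bids are weakly increasing in level and equal at equal levels, and the second-highest bid is $\pi$. Attention therefore follows $\alpha^*$, at price $\pi$.

If $j$ is not the sole leader, then without him the look goes to a seller ranked at least as high. His continuation value is then $V^j$, so his stake is $g^j$. If $j$ is the sole leader, then without him the look goes to a runner-up, so his stake is $\pi+h$. Thus every seller bids his stake.

A seller's own bid affects neither the price he pays on winning nor the distribution of the winner conditional on his losing. Bidding the stake is therefore optimal. The winner $i$ receives $V^i+g^i-\pi=V^i$, and each loser $j$ receives $V^j+G^iV^j=V^j$.

*The contest.* Let $i$ and $k$ be the first and second sellers. A bid of $\pi$ wins almost surely, so we need only consider bids $e\in[0,\pi]$.

Seller $i$ wins with probability $(h+e)/(\pi+h)$, and otherwise loses to $k$. This includes $e=0$, since he wins ties whenever $h>0$. His payoff is

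$$V^i-h+(\pi+h)\frac{h+e}{\pi+h}-e=V^i.$$

Seller $k$ wins with probability $e/\pi$ and obtains $V^k+\pi(e/\pi)-e=V^k$.

Any other active seller $j$ has continuation value $V^j$ whether he loses to $i$ or to $k$. He wins with probability at most $e/\pi$, so his payoff is at most $V^j+g^je/\pi-e\le V^j$. A bid of zero attains this bound. The winning probabilities follow directly from the bid distributions. $\square$

Formula (3) also describes how the price moves. As long as $i$ remains a leader, a rise in his level lowers the price, because $w$ is decreasing. A rise in any other seller's level raises it, because $S^i$ shifts toward higher fees. Sellers outside the top two thus affect the price even though they neither win the look nor set the price.

## 4 Uniqueness

Since assessments can cycle, the games cannot be solved by backward induction. One might suspect that different expectations about future bidding could sustain themselves. The next result limits this possibility.

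Following GSS, an attention strategy $\alpha$ satisfies *IIA* if, for every $j$, the probabilities $\alpha^k(x)/(1-\alpha^j(x))$, $k\ne j$, are the same at any two states that differ only in $x^j$ and at which $\alpha^j\ne1$.

**Theorem 2.**

1. *If $I=2$, every Markov equilibrium of the contest and every truthful Markov equilibrium of the auction has profits (2).*
2. *For any $I$, the auction equilibrium of Theorem 1 is the only truthful Markov equilibrium whose attention strategy satisfies IIA, up to the irrelevant bids of a seller with no active rival.*

The proof is in Appendix A.1. For part 1, compare two equilibria. Because birth–death chains are reversible, a weighted sum across states of the product of the two sellers' changes in gains equals the corresponding sum for their changes in harms. When stakes are positive, bidding equates the two gains, so the first product is a square. At most one seller is harmed at each state, so the second product is nonpositive. Both must therefore vanish. For part 2, IIA carries the ranking of each pair to the whole market, after which prices are determined one level at a time.

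## 5 The cost of the struggle

### 5.1 Decision times

Let $\tau(\alpha)$ be the number of looks before the DM decides, under an attention strategy $\alpha$ that never inspects a rejected item. Let $\alpha^c$ be the attention strategy in the contest equilibrium of Theorem 1.

**Proposition 1.** *From any initial state, all attention strategies yield the same probability of a purchase, and $\tau(\alpha)$ first-order stochastically dominates $\tau(\alpha^*)$ for every $\alpha$. Moreover,*

$$\mathbb E\,\tau(\alpha^*)\le\mathbb E\,\tau(\alpha^c)\le2\,\mathbb E\,\tau(\alpha^*).$$

*The first inequality is strict if $M\ge3$ and at least two sellers are initially active.*

The invariance of the purchase probability is the Outside Option Lemma of GSS, who also prove the dominance statement for two items with binary signals. The proof for the present setting is in Appendix A.2.

In the binary-signal model, every purchase is made at the posterior $p_M$, so the expected value of the DM's choice does not depend on who controls her attention. If she bears any increasing additive cost of time, the auction equilibrium is as good for her as full control over her attention, given her thresholds.

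### 5.2 Rent dissipation

Let $\delta=1$. Each item, if inspected to the end, is rejected with probability $w(x^j)$. Expected total spending in either equilibrium of Theorem 1 is therefore

$$1-\prod_jw(x^j)-\sum_jV^j(x).\tag{6}$$

The auction collects as revenue exactly what the contest consumes in advertising. In the binary-signal model, this amount has a simple limit.

**Proposition 2.** *Consider the binary-signal model with $\delta=1$ and a common prior $p\in(0,1)$. Let $K$ be the number of good items, let $q=(1-\lambda)/\lambda$, and for $K\ge1$ define*

$$\varphi_q(K)=\frac{q^{K-1}}{(1+q+\dots+q^{K-1})^2}.$$

*As the rejection and acceptance thresholds tend to $0$ and $1$ along the grid, with $p$ and $\lambda$ fixed,*

$$V^j\longrightarrow\mathbb E\big[\varphi_q(K);\ \text{item } j\text{ is good}\big],$$

*and total spending (6) converges to $\mathbb E\big[1-K\varphi_q(K);\ K\ge1\big]$.*

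The proof is in Appendix A.2. As $\lambda\downarrow1/2$, we have $\varphi_q(K)\to1/K^2$, the equilibrium payoff in a $K$-player lottery contest for a unit prize (Tullock, 1980). As $\lambda\uparrow1$, we have $\varphi_q(K)\to\mathbf 1\{K=1\}$, and sellers dissipate the full value of every sale that more than one of them could have made.

The informativeness of a single look thus determines where the market lies between the two standard models of rent-seeking. Weak signals soften competition, even though the DM's final choice is almost free of error in both limits.

### 5.3 Counterexample: learning that is not stepwise

If assessments can jump, the auction need not allocate attention as the DM would, even with equal margins and a common technology.

Let $\delta=1$, and suppose there are three assessments. A look at an item assessed as $A$ leads to acceptance with probability $1/4$, and otherwise to rejection. A look at $B$ leads to $C$. A look at $C$ leads to acceptance with probability $3/4$, and otherwise to rejection.

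With two sellers, backward induction determines the truthful equilibrium. At $(A,C)$, both stakes are $3/16$ and profits are $(1/16,\,9/16)$. At $(A,B)$, seller 2 obtains $9/16$ whether he wins or loses, so he bids zero. Seller 1 bids $1/4-1/16$ and wins.

The expected time to decision is then $1+\frac34\cdot2=\frac52$. Inspecting item 2 first would take only $2+\frac14=\frac94$ looks on average. Seller 2 will not pay for the first look because all that it gains him is competed away in the following period.

## 6 Summary and discussion

A buyer whose choices can be manipulated through her attention need not suffer when all sellers try to manipulate them. With equal margins, public assessments and a common stepwise learning technology, selling her attention look by look supports the same allocation that she would choose to reach a decision quickly.

In the equilibria constructed here, the harm comes from the way attention is won. Sunk advertising requires sellers to randomize, which diverts looks to the runner-up. Replacing it with an auction leaves each seller's profit unchanged, removes the delay, and turns advertising costs into revenue. A ban that returned control to the buyer would remove the same delay and leave the saved costs with the sellers.

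Three questions remain open. With three or more sellers, we have not excluded auction equilibria that violate IIA, or other equilibria of the contest. Unequal margins or technologies break the symmetry behind the Rank Lemma, and formula (2) does not cover them. Finally, the buyer's thresholds are fixed. If she adjusted them as her assessments changed, a look at one item would also change the standard applied to the others.

# Appendix

## A Proofs

### A.1 Proofs for Section 4

We first recall the equilibrium payoffs of the two-player all-pay auction. We include the standard argument because our tie-breaking rule is asymmetric.

**Lemma 3.** *In a one-period all-pay auction with two bidders, values $\sigma^1,\sigma^2>0$ and any tie-breaking rule, every Nash equilibrium gives bidder $j$ the payoff $y^j=\sigma^j-\min\{\sigma^1,\sigma^2\}$.*

*Proof.* Bidding zero shows that $y^j\ge0$, so the supports are bounded. They have the same maximum $\bar e$, since otherwise the bidder with the higher maximum could lower his highest bids and still win. Bidding just above $\bar e$ gives $y^j\ge\sigma^j-\bar e$. Optimal bids arbitrarily close to $\bar e$ give the reverse inequality.

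Let $\underline e$ be the lowest point of the two supports. The bidders cannot both have an atom there, since one of them would gain by bidding slightly more. Hence some bidder has optimal bids that win with arbitrarily small probability, and his payoff is zero. It follows that $\bar e=\min\{\sigma^1,\sigma^2\}$. $\square$

*Proof of Theorem 2, part 1.* The argument follows the pattern of uniqueness proofs for monotone complementarity problems (Cottle, Pang, and Stone, 1992).

Let $\tilde V^1,\tilde V^2$ be equilibrium profits, and let $\Delta^j=\tilde V^j-V^j$. Each $\Delta^j$ vanishes when a coordinate is $0$ or $M$, since a lone active seller gets attention for free. At states in $\{1,\dots,M-1\}^2$, and for $k\ne j$, define

$$\tilde g^j=G^j\tilde V^j,\qquad\tilde h^j=-G^k\tilde V^j,\qquad\sigma^j=\tilde g^j+\tilde h^j,\qquad h^j=-G^kV^j.$$

Thus $\sigma^j$ is seller $j$'s stake. By the Rank Lemma, $G^1V^1=G^2V^2=\pi>0$. Also $h^j\ge0$, with $h^j=0$ unless $j$ is the sole leader.

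*Step 1: an identity.* Choose positive weights with $\rho_za_z=\rho_{z+1}d_{z+1}$ for $1\le z\le M-2$. On functions that vanish at $0$ and $M$, the matrix of $G$ is self-adjoint with respect to $\rho$. Hence $G^1$ and $G^2$ are commuting self-adjoint matrices for the inner product with weights $\rho_{x^1}\rho_{x^2}$, and

$$\langle G^2\Delta^1,G^1\Delta^2\rangle=\langle G^1\Delta^1,G^2\Delta^2\rangle.$$

Equivalently, the two functions

$$L=(\tilde h^1-h^1)(\tilde h^2-h^2)\qquad\text{and}\qquad R=(\tilde g^1-\pi)(\tilde g^2-\pi)$$

have the same weighted sum across states.

*Step 2: at every state $L\le R$, with equality only if $\tilde g^1=\tilde g^2=\pi$.* Note first that if $\tilde h^1,\tilde h^2\ge0$ and $\tilde h^1\tilde h^2=0$, then

$$L=-\tilde h^1h^2-h^1\tilde h^2\le0.\tag{7}$$

The quantity $\tilde h^j$ is seller $j$'s payoff in excess of his continuation value on losing. In the truthful auction it equals $\sigma^j-\min\{\sigma^1,\sigma^2\}$. By Lemma 3, the same is true in the contest when both stakes are positive. In these cases (7) applies and $\tilde g^1=\tilde g^2$. Hence $R$ is a square, and the claim follows.

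It remains to treat states of the contest at which some stake is nonpositive. A seller with such a stake bids zero. If his rival's stake is positive, the rival has a best response only if a zero bid wins for certain, in which case he too bids zero. So nobody pays.

Let $\gamma^j$ be the probability that $j$ gets the look. Then $\tilde h^j=\gamma^j\sigma^j$ and $\tilde g^j=(1-\gamma^j)\sigma^j\le0$, which gives $R\ge\pi^2>0$. There are two cases.

- If the levels differ, the leader gets the look. The other seller $k$ has $\tilde h^k=h^k=0$, so $L=0<R$.
- If the levels are equal, then $\gamma^j=1/2$, both stakes are nonpositive, and $h^1=h^2=0$. Hence $L=\sigma^1\sigma^2/4<(\pi-\sigma^1/2)(\pi-\sigma^2/2)=R$.

*Step 3: conclusion.* Steps 1 and 2 force $\tilde g^1=\tilde g^2=\pi$ at every state. Thus $G^j\Delta^j=0$, and the maximum principle gives $\Delta^j=0$. $\square$

*Proof of Theorem 2, part 2.* The strategy $\alpha^*$ satisfies IIA: conditional on not looking at $j$, it is uniform over the highest of the remaining items. Now take any truthful Markov equilibrium whose attention strategy $\alpha$ satisfies IIA. Let $\tilde V^j$ be its profits and $\Delta^j=\tilde V^j-V^j$.

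*Step 1: $\alpha=\alpha^*$.* With exactly two active sellers, part 1 determines the values and hence the bids, so $\alpha=\alpha^*$ at those states.

At a general state, take $k$ with $\alpha^k(x)>0$ and any other active seller $l$. Set the remaining coordinates to zero one at a time. By IIA, each change keeps $\alpha^k$ positive and preserves the ratio $\alpha^l/\alpha^k$. The two-seller case then shows that $x^l\le x^k$, and that the ratio is $1$ if $x^l=x^k$ and $0$ otherwise. Thus $\alpha=\alpha^*$.

*Step 2: reduction to sole leaders.* Suppose $j$ is active and is not the sole leader. We claim that

$$G^i\tilde V^j(x)\ \text{ averages to zero over the leaders } i\ne j.\tag{8}$$

This is immediate if $j$ is not a leader. If he is one of several leaders, they all submit the same bid, because each wins with positive probability. On winning he therefore pays exactly his stake, and obtains the same expected payoff as on losing. This proves (8). It follows that $j$'s bid is $G^j\tilde V^j$.

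Let $x^{[j]}$ be obtained from $x$ by lowering to $x^j-1$ every rival who is above that level. Seller $j$ is the sole leader at $x^{[j]}$. For every active $j$,

$$\Delta^j(x)=\Delta^j\big(x^{[j]}\big)\prod_{k\ne j}s(x^k,x^j-1).\tag{9}$$

To see this, fix $x^j$. When $j$ is not the sole leader, the left side has the averaging property (8), because both $\tilde V^j$ and $V^j$ do. So does the right side, since a look at a leader $i\ne j$ leaves $x^{[j]}$ unchanged and $Gw=0$. The two sides agree when $j$ is the sole leader, and both vanish when a rival is accepted. Repeated looks at the highest rivals almost surely lead to one of these two events, so the two sides agree everywhere.

*Step 3: induction.* We show by induction on $m$ that $\Delta^j=0$ whenever $j$ is the sole leader and his rivals are at levels at most $m$. This holds for $m=0$. Suppose it holds for $m-1$, where $1\le m\le M-2$. By (9),

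$$\Delta^j(x)=0\quad\text{whenever }x^j\le m.\tag{10}$$

Fix a state $y$ at which a set $N$ of at least two sellers leads at level $m$. For $i\in N$, write $y(i,z)$ for the profile in which $i$ is moved to level $z\ge m$. Every state with a sole leader and a runner-up at level $m$ has this form. Let $\varepsilon^i=\Delta^i(y(i,m+1))$.

By (10), seller $i\in N$ bids $\pi(y)+\delta a_m\varepsilon^i$ at $y$. These bids are equal, so the $\varepsilon^i$ have a common value $\varepsilon$.

Now consider $y(i,z)$ with $m<z<M$. By (9) and (10), each seller in $N\setminus\{i\}$ bids

$$\pi\big(y(i,z)\big)+\delta a_m\,s(z,m)\,\varepsilon.$$

By (10), each active seller $l\notin N$ bids $g^l\le\pi$. Hence the price $\tilde\pi$ paid by $i$ is at least $\pi$ if $\varepsilon\ge0$, and at most $\pi$ if $\varepsilon\le0$.

The function $f(z)=\Delta^i(y(i,z))$ vanishes at $m$ and $M$, and satisfies $Gf=\tilde\pi-\pi$ in between. By the maximum principle, $f\le0$ if $\varepsilon\ge0$, and $f\ge0$ if $\varepsilon\le0$. Since $f(m+1)=\varepsilon$, we obtain $\varepsilon=0$, and then $f=0$.

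This completes the induction. By (9), $\tilde V=V$. The bids of sellers who are not sole leaders are therefore those of Theorem 1, and these determine the stake of a sole leader. $\square$

### A.2 Proofs for Section 5

*Proof of Proposition 1.* For each level $z\in\{1,\dots,M-1\}$, draw an infinite deck of independent cards marked "up", "down" or "stay", with probabilities $a_z$, $d_z$ and $1-a_z-d_z$. A look at any item at level $z$ turns the next card of deck $z$. Under every attention strategy, this produces the correct law of the state.

Fix the cards and the initial state. For a finite history, let $c(z)$ be the number of cards turned from deck $z$, with $c(0)=c(M)=0$. The number of items at an interior level $z$ is determined by $c(z-1)$, $c(z)$ and $c(z+1)$, and it is nondecreasing in the first and last of these.

*Claim.* Let $c$ and $c'$ be the counts of two histories, and let $0\le m\le M-1$. Suppose that no item is above level $m$ after the second history, and that $c(m)\le c'(m)$. Then $c(z)\le c'(z)$ for all $z\ge m$, and no item is accepted in the first history.

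Suppose the inequality fails. Consider the first look in the first history that takes the count at some $z>m$ beyond $c'(z)$. Just before this look, the count at $z$ equals $c'(z)$, and the counts at $z\pm1$ are at most $c'(z\pm1)$. There are then no more items at level $z$ than after the second history, where there are none. This contradicts the fact that the look takes place. Finally, $c(M-1)\le c'(M-1)$, and none of the first $c'(M-1)$ cards of the top deck is "up". The claim follows.

Now let $c$ and $c^*$ be the final counts under $\alpha$ and $\alpha^*$. If either process ends with every item rejected, the claim with $m=0$ shows that the other does too, and that $c=c^*$. In particular, the purchase probabilities are equal.

Otherwise both processes end in a purchase. Suppose $c^*(m)>c(m)$ for some $m$, and stop $\alpha^*$ just before it turns card $c(m)+1$ of deck $m$. No item is then above $m$, so the claim implies that $\alpha$ makes no purchase, a contradiction. Hence $c^*\le c$ in all cases, and $\tau(\alpha^*)\le\tau(\alpha)$.

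Next, every card that $\alpha$ turns while looking at a leader is also turned by $\alpha^*$. This is clear if there is no purchase. If there is one, suppose $\alpha$ looks at a leader at level $m$ after it has already turned at least $c^*(m)$ cards of that deck. No item is above $m$ at that moment, so the claim implies that $\alpha^*$ makes no purchase, again a contradiction.

The number of looks at leaders under $\alpha$ is therefore at most $\tau(\alpha^*)$. Under $\alpha^c$, each look goes to a leader with conditional probability at least $1/2$. Thus $\frac12\mathbb E\,\tau(\alpha^c)\le\mathbb E\,\tau(\alpha^*)$.

For strictness, let $M\ge3$ and let at least two sellers be active. With positive probability, $\alpha^c$ reaches a state with a sole leader and an active rival while looking only at leaders. Indeed, a tie below $M-1$ is broken by one upward move, and a tie at $M-1$ is broken by downward moves that leave the rivals active. From such a state, there is positive probability that the runner-up gets one look and moves down, after which the leader gets every look and moves straight to $M$. On this event, $\tau(\alpha^c)=\tau(\alpha^*)+1$. $\square$

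*Proof of Proposition 2.* Posteriors form a martingale, so

$$w(z)=\frac{p_M-p_z}{p_M-p_0},\qquad U_0(z)=\frac{p_z-p_0}{p_M-p_0}.$$

Bayes' rule gives $a_z(p_{z+1}-p_z)=d_z(p_z-p_{z-1})=(2\lambda-1)p_z(1-p_z)$. Hence $Gf(z)$ equals $(2\lambda-1)p_z(1-p_z)$ times the change at $p_z$ in the slope of $f$, viewed as a piecewise linear function of the posterior. For $1\le m\le z$, the solution of (1) is therefore

$$U_m(z)=\left.\sum_{l=m}^{z-1}\frac{(p_z-p_l)(p_M-p_l)}{p_l(1-p_l)}\ \right/\ \sum_{l=m}^{M-1}\frac{(p_M-p_l)^2}{p_l(1-p_l)}.$$

Let $z$ be the level of the prior, so that $p_z=p$, and hold $r=z-m$ fixed as the thresholds move. Write $o_l=(1-p_l)/p_l$, so that $o_{l+1}=qo_l$.

The terms of the denominator are bounded by $o_l$ and converge to $o_l$. By dominated convergence, the denominator tends to $o_m/(1-q)$. The numerator tends to

$$\sum_{l=m}^{z-1}\frac{p-p_l}{p_l}=p\sum_{l=m}^{z-1}(o_l-o_z)=p\,o_m\Big[\frac{1-q^r}{1-q}-rq^r\Big].$$

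Thus $U_{z-r}(z)\to p\,[1-q^r-r(1-q)q^r]$. For $r\ge1$, the coefficients in (4) satisfy

$$U_{z-r}(z)-U_{z-r+1}(z)\longrightarrow p\,(1-q)^2\,r\,q^{r-1}.$$

These coefficients are nonnegative. Their sum $U_0(z)$ tends to $p$, which is also the sum of their limits. By Scheffé's lemma, they converge in $\ell^1$.

The factors $s(z,z-r)$ lie in $[0,1]$ and tend to $(1-p)/(1-p_{z-r})=1-p+pq^r$. Consequently,

$$V^j\longrightarrow p\,(1-q)^2\sum_{r\ge1}r\,q^{r-1}\,(1-p+pq^r)^{I-1}.$$

Conditional on item $j$ being good, $K-1$ is binomial with parameters $I-1$ and $p$. The last factor is thus the conditional expectation of $q^{r(K-1)}$. Since

$$(1-q)^2\sum_{r\ge1}r\,q^{rK-1}=\frac{(1-q)^2q^{K-1}}{(1-q^K)^2}=\varphi_q(K),$$

the first statement follows. Summing over sellers gives total profits $\mathbb E[K\varphi_q(K);\,K\ge1]$. The probability of a purchase tends to $1-(1-p)^I=\Pr(K\ge1)$, and (6) yields the second statement. $\square$
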